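# The limits of sequential learning and Gaussian equivalence in shallow, sigmoidal autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow non-linear autoencoders have been reported to learn principal components one by one, at speeds set by the eigenvalues $\rho_1>\rho_2\ge\dots$, and to behave on real data as they do on Gaussian data with the same covariance. We show that this description does not extend to any neighbourhood of the Gaussian, for erf autoencoders trained by population gradient flow from weights of size $\delta\to0$. On Gaussian inputs, we prove that the $j$th component needs time at least $(1-o(1))\log(1/\delta)/\rho_j$, however strong the non-linearity. We then construct inputs whose density is arbitrarily close to the Gaussian one and which match any given number of its moments. On these inputs, a sufficiently weakly non-linear autoencoder with $K$ neurons learns any prescribed list of $K$ components that starts with the first, in the prescribed order. It completes the list in time $(1+o(1))\log(1/\delta)/\rho_1$, which no distribution with this covariance can beat.

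## 1. Introduction

An autoencoder with $K$ hidden neurons and a linear output layer cannot reconstruct its inputs better than the projection on their $K$ leading principal components (Bourlard & Kamp, 1988; Baldi & Hornik, 1989). For linear networks, the route to this optimum is well understood. From weights of size $\delta$, the component with eigenvalue $\rho_j$ appears at a time close to $\log(1/\delta)/\rho_j$, so the error falls in steps separated by long plateaus (Saxe et al., 2014; Gidel et al., 2019).

Refinetti & Goldt (2022) derived dynamical equations for non-linear autoencoders on Gaussian inputs, and argued from them that components are again learnt in the order of their eigenvalues. They also found that the equations predict learning curves on CIFAR10 from the covariance alone, an instance of Gaussian equivalence.

Can these two findings be turned into a theorem about non-Gaussian data? The most favourable case is a nearly linear network on nearly Gaussian inputs, since the equivalence is exact as soon as the network is linear or the inputs are Gaussian. Here, we show that both findings fail in this very case when the initial weights are small.

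Some earlier results point in this direction. Bardone & Goldt (2024) showed that correlated latent variables accelerate the weak recovery of a direction by a single neuron. The closest work is that of Conde Mendes et al. (2026), on a weight-tied autoencoder with one neuron constrained to a sphere. They proved that a mixed third or fourth moment of two latent variables gives the neuron a non-zero overlap with a direction that PCA misses. We take from them the idea that a mixed moment lets one direction drive another, and we chain such couplings in analogy with the staircase functions of Abbe et al. (2022). Zhang et al. (2025) noted that low-rank weights need not stay low-rank in tanh networks, so that plateaus can be absent. Our results go beyond weak recovery by one neuron: they follow $K$ interacting neurons through all $K$ transitions and give the learning curve explicitly.

We describe the model in Section 2. Our contributions concern population gradient flow and covariances with a simple top eigenvalue:

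1. We prove a sharp lower bound on the time needed to learn each component of Gaussian data, at every width and every strength of the non-linearity (Section 3.1);
2. We construct nearly Gaussian inputs on which a weakly non-linear autoencoder learns any list of components starting with the first, in any order, as fast as any distribution allows to leading order (Section 3.2);
3. We show that, for weak non-linearity and a simple second eigenvalue, one non-zero fourth moment already makes the length of the first plateau independent of $\delta$ (Section 3.3).

Complete proofs are in the appendices.

## 2. Setup

**Data model.** Inputs $x\in\mathbb R^M$ are centred and have finite moments of all orders. We write them in the basis of principal components, so their covariance is $\Sigma=\operatorname{diag}(\rho_1,\dots,\rho_M)$. We assume $\rho_1>\rho_2\ge\dots\ge\rho_M>0$.

**Architecture.** Let $w_j,v_j\in\mathbb R^K$ be the encoder and decoder weights that connect the $K$ neurons to component $j$. We call $\theta_j=(v_j,w_j)$ the $j$th *mode*. The network computes
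$$
\lambda=\sum_j w_jx_j,\qquad \hat x_j=v_j\cdot g(\lambda),\qquad g(y)=\int_0^y e^{-\varepsilon u^2/2}\,du. \tag{1}
$$
Functions and powers of vectors act entrywise, and $\circ$ is the entrywise product. With $r_j=x_j-\hat x_j$, the error on component $j$ is $\mathcal E_j=\mathbb E\,r_j^2$, and $\mathsf{pmse}=\sum_j\mathcal E_j$. The rank-$K$ PCA error is $\sum_{j>K}\rho_j$.

**Training.** We run gradient flow on $L=\mathsf{pmse}/2$ from $\theta(0)=\delta\theta^0$, with $\theta^0$ fixed:
$$
\dot v_j=\mathbb E[r_j\,g(\lambda)],\qquad \dot w_j=\mathbb E[x_j\,g'(\lambda)\circ b],\qquad b=\sum_i r_iv_i. \tag{2}
$$
This is the mean SGD update of Refinetti & Goldt, written for the overlaps of the weights with the spikes, without bulk terms or weight decay.

**Strength of the non-linearity.** The parameter $\varepsilon>0$ comes from a choice of units. Consider the standard activation $\operatorname{erf}(y/\sqrt2)$, inputs $\sqrt s\,x$, and gradient flow with rates $\eta_W$ and $\eta_V$ for the two layers. Rescaling weights and time gives (1)–(2) with $\varepsilon=s\sqrt{\pi\eta_W/(2\eta_V)}$. Weak non-linearity therefore means inputs of small amplitude, or an encoder that is trained more slowly than the decoder.

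## 3. Results

### 3.1 On Gaussian data, each component waits for its own eigenvalue

**Theorem 1.** *Fix $K$, $\varepsilon>0$, $\theta^0$ and $\beta\in(0,1)$, and let $\delta\to0$.*

*(i) For every input distribution and every $j$, $\mathcal E_j(t)\to\rho_j$ uniformly for $t\le(1-\beta)\log(1/\delta)/\rho_1$.*

*(ii) For Gaussian inputs and every $j$, $\mathcal E_j(t)\to\rho_j$ uniformly for $t\le(1-\beta)\log(1/\delta)/\rho_j$.*

*For $j\le K$, there is a $\theta^0$ for which the constant $1/\rho_j$ in (ii) cannot be increased.*

Part (ii) does not follow from linearising at the origin. The earlier modes are of order one, and keep moving, during a time that diverges with $\log(1/\delta)$. We control their effect with a Lyapunov function which shows that the encoder grows at most as $t^{1/4}$ (Appendix A).

### 3.2 Nearly Gaussian data can be learnt in any order

**Definition.** Let $(j_1,\dots,j_q)$ be distinct indices with $j_1=1$. An input distribution *induces a cascade* along this list, with exponent $p$, if the following holds for almost every $\theta^0$. There are $\varepsilon_0,B,c>0$ and real numbers $\mu_1,\dots,\mu_q$ such that, whenever $\varepsilon\le\varepsilon_0$ and $\delta\le\varepsilon^B$, the times
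$$
t_1=\frac{\log(1/\delta)}{\rho_1}+\mu_1,\qquad t_k=t_{k-1}+\frac{p\log(1/\varepsilon)}{\rho_{j_k}}+\mu_k \tag{3}
$$
satisfy, for all $k\le q$ and $0\le t\le t_q+c\log(1/\varepsilon)$,
$$
\left|\mathcal E_{j_k}(t)-\frac{\rho_{j_k}}{\big(1+e^{2\rho_{j_k}(t-t_k)}\big)^2}\right|\le\varepsilon^c, \tag{4}
$$
while $|\mathcal E_j(t)-\rho_j|\le\varepsilon^c$ for every $j$ outside the list.

In a cascade, component $j_k$ is learnt at time $t_k$, and the plateau lengths $t_k-t_{k-1}$ do not depend on $\delta$.

**Theorem 2.** *Let $2\le K\le M$, and let $(j_1,\dots,j_K)$ be any distinct indices with $j_1=1$. Let $\zeta\in(0,1)$, and let $n\ge4\rho_1/\rho_M$ be odd. There is an input distribution that*

- *has a density between $1-\zeta$ and $1+\zeta$ times that of $\mathcal N(0,\Sigma)$;*
- *has the same moments as $\mathcal N(0,\Sigma)$ up to degree $n$;*
- *induces a cascade along $(j_1,\dots,j_K)$ with exponent $(n-1)/2$.*

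The distribution does not depend on $\theta^0$, $\varepsilon$ or $\delta$. Combining the two theorems gives the following comparison.

**Corollary.** *For the inputs of Theorem 2, fix almost any $\theta^0$ and then a sufficiently small $\varepsilon$. Let $\delta\to0$.*

*(a) For the list $(1,\dots,K)$, the $\mathsf{pmse}$ first comes within $\rho_K/2$ of the rank-$K$ PCA error at time $(1+o(1))\log(1/\delta)/\rho_1$. Gaussian inputs take longer by a factor of at least $\rho_1/\rho_K-o(1)$. No distribution with covariance $\Sigma$ is faster to leading order.*

*(b) For any list, there are $\beta,c'>0$ such that, from time $t_K+c\log(1/\varepsilon)$ to time $(1+\beta)t_1$, the listed components have total error at most $\varepsilon^{c'}+o(1)$ and each omitted component has error $\rho_j-o(1)$.*

For example, the network can learn the first component, then the $K-1$ *weakest* components from the bottom up, and keep this representation for a time proportional to $\log(1/\delta)$.

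#### 3.2.1 Derivation: a sketch

Relabel the components so that $j_k=k$. We perturb the Gaussian so that the lowest moments to change are $\mathbb E\,x_k^nx_{k+1}$.

While component $k$ is being learnt, $v_k$ and $w_k$ grow along a unit vector $e_k\in\mathbb R^K$. A linear network would leave the directions orthogonal to $e_1,\dots,e_k$ untouched. The activation instead produces entrywise powers of $e_k$, which leave this span, and the mixed moment feeds them into mode $k+1$. The result is a seed of size $\varepsilon^{(n-1)/2}$, far larger than anything left by the initial weights. The seed grows at rate $\rho_{k+1}$, which gives (3).

The proof in Appendix B has two main tasks: to show that none of the $K-1$ seeds vanishes, and to follow the trajectory past every saddle.

### 3.3 One fourth moment shortens the first plateau

Prescribing the whole list requires a construction. The first step of the cascade is generic.

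**Theorem 3.** *Let $K,M\ge2$, and assume $\rho_2>\rho_3$ if $M\ge3$. Every input distribution with $\mathbb E\,x_1^3x_2\ne0$ induces a cascade along $(1,2)$ with exponent $1$.*

For such data and small fixed $\varepsilon$, the second component follows the first after a delay that stays bounded as $\delta\to0$. On Gaussian data with the same covariance, Theorem 1 shows that it arrives later by at least $(1/\rho_2-1/\rho_1-o(1))\log(1/\delta)$.

## 4. Consequences for Gaussian equivalence

**What cannot be proved.** No bound on the gap between a learning curve and its Gaussian counterpart can both vanish with $\zeta$ and hold uniformly in time and in the scale of the initial weights. Matching finitely many further moments does not help. By the Corollary and Theorem 1, the gap reaches almost $\rho_2+\dots+\rho_K$.

**Scope.** Theorems 2 and 3 need a weak non-linearity, and initial weights smaller than a power of $\varepsilon$. They do not contradict the CIFAR10 experiments of Refinetti & Goldt, which do not take this limit. We have not treated SGD noise or a bulk of small eigenvalues. Whether generic data shorten all $K-1$ plateaus, and whether cascades persist at large $\varepsilon$, remain open.

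## A. Lower bounds on the learning time

Norms of vectors and matrices are Euclidean unless indicated. Let $V$ have rows $v_j$ and let $W$ have columns $w_j$. Define the overlaps
$$
Q=\sum_i\rho_iw_iw_i^\top,\qquad T=\sum_iv_iv_i^\top.
$$
Since $\int_0^t|\dot\theta|^2\le L(0)$, the flow exists for all times and
$$
\int_0^t|\dot\theta|\le\sqrt{tL(0)}. \tag{A.1}
$$
Because $g$ is bounded, $\mathcal E_j\to\rho_j$ whenever $v_j\to0$. It therefore suffices to bound $|\theta_j|$.

**Arbitrary inputs.** Put $X=|\theta|^2$. Using $|g(y)|\le|y|$, $0\le g'\le1$ and Cauchy–Schwarz,
$$
\tfrac12\dot X=\mathbb E[r\cdot\hat x]+\mathbb E[r\cdot V(g'(\lambda)\circ\lambda)]\le2\rho_1|V||W|+\rho_1|V|^2|W|^2\le\rho_1X(1+X/4).
$$
Hence
$$
\frac{X(t)}{1+X(t)/4}\le\delta^2|\theta^0|^2e^{2\rho_1t}, \tag{A.2}
$$
which proves Theorem 1(i).

**The equation of a Gaussian mode.** Suppose that $x_j$ is Gaussian and independent of the other coordinates. Let $u=\sum_iw_i^2\in\mathbb R^K$ list the squared norms of the neurons' encoder weights. Since $g''(y)=-\varepsilon yg'(y)$, equation (2) gives $\mathbb E[g''(\lambda)\circ b]=-\varepsilon\dot u/2$. Gaussian integration by parts in $x_j$ then yields
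$$
\dot v_j=\rho_j\,d\circ w_j-Gv_j,\qquad \dot w_j=\rho_j\Big(d\circ v_j-Hw_j-\frac\varepsilon2\,\dot u\circ w_j\Big). \tag{A.3}
$$
Here $d=\mathbb E\,g'(\lambda)$ has entries in $[0,1]$. The matrices $G=\mathbb E\,g(\lambda)g(\lambda)^\top$ and $H=\mathbb E[\operatorname{diag}(g'(\lambda))\,T\operatorname{diag}(g'(\lambda))]$ are positive semi-definite. Therefore
$$
|\theta_j(t)|\le|\theta_j(0)|\exp\Big(\rho_jt+\frac{\varepsilon\rho_j}2\int_0^t\|\dot u\|_\infty\Big). \tag{A.4}
$$

**A Lyapunov function.** For Gaussian inputs, (A.3) holds for all $j$. Define
$$
\Psi=\sum_j\frac{|w_j|^2}{2\rho_j}+\frac\varepsilon4|u|^2,
$$
and let $J_{ij}=v_i\cdot(g'(\lambda)\circ w_j)$ be the Jacobian of the network. In $\dot\Psi$, the terms containing $\dot u$ cancel, leaving
$$
\dot\Psi=\mathbb E\big[\operatorname{tr}J-|J|^2\big]=\frac M4-\mathbb E\,|J-I/2|^2\le\frac M4.
$$
Thus $|u|\le C(1+t)^{1/2}$, with $C$ independent of $\delta\le1$. Since $\|\dot u\|_\infty\le2|u|^{1/2}|\dot\theta|$, inequality (A.1) bounds the integral in (A.4) by $C(1+t)^{3/4}$. So $|\theta_j(t)|\le C\delta\exp(\rho_jt+C(1+t)^{3/4})$, which proves Theorem 1(ii).

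**Sharpness.** For $j\le K$, let $v_j^0=w_j^0$ be the $j$th standard basis vector, and set the other modes to zero. By independence and the oddness of $g$, the neurons decouple. Neuron $j$ follows the planar gradient flow of $\mathcal E_j/2$, starting on the unstable eigendirection of a saddle with eigenvalues $\pm\rho_j$. Hence $\mathcal E_j$ falls below $\rho_j$ by a constant at time $\log(1/\delta)/\rho_j+O(1)$. ∎

**Proof of the Corollary, given Theorem 2.** Part (a) follows from (3), (4) and Theorem 1.

For (b), the omitted coordinates in the construction (B.1) below are independent Gaussians, so (A.4) applies to them. By (A.1),
$$
\tfrac12\int_0^t\|\dot u\|_\infty\le\int_0^t|W||\dot W|\le|W(0)|^2+tL(0).
$$
For small $\delta$ we have $L(0)\le\operatorname{tr}\Sigma$, and so $|\theta_j|\le C\delta e^{\rho_j(1+\varepsilon\operatorname{tr}\Sigma)t}$. If $(1+\beta)(1+\varepsilon\operatorname{tr}\Sigma)\rho_2<\rho_1$, this tends to zero for $t\le(1+\beta)t_1$. The bound on the listed components follows from (4), because the $\mathsf{pmse}$ never increases. ∎

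## B. Derivation of the cascade

We prove Theorems 2 and 3 together. For Theorem 2, set $q=K$ and relabel the components so that $j_k=k$. The eigenvalue $\rho_1$ is still strictly the largest, and $n\ge5$. For Theorem 3, set $q=2$ and $n=3$. In both cases, let
$$
p=\frac{n-1}2,\qquad \kappa_k=\mathbb E\,x_{k-1}^nx_k,\qquad \ell=\log(1/\varepsilon).
$$
Constants may depend on the distribution, on $K$ and on $\theta^0$, but not on $\varepsilon$, $\delta$ or $t$. We take $\varepsilon$ sufficiently small throughout.

### B.1 The inputs of Theorem 2

Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$ and $P_n$ the $n$th Legendre polynomial. We use the density
$$
\varphi(x)\Big(1+\sum_{k=2}^Kh_k(x_{k-1})\operatorname{sign}(x_k)\Big),\qquad h_k(y)=\zeta'P_n(y)\,e^{y^2/(2\rho_{k-1})}\mathbf 1_{|y|\le1}, \tag{B.1}
$$
where $\zeta'>0$ is so small that $|h_k|\le\zeta/K$. We call the $k$th summand *link* $k$.

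By the orthogonality of $P_n$, a monomial can have a non-zero integral against link $k$ only if its degree is at least $n$ in $x_{k-1}$ and odd in $x_k$. Among monomials of total degree at most $n+1$, exactly one has a non-zero integral, namely $x_{k-1}^nx_k$. So (B.1) is a probability density with the first two properties in Theorem 2, and $\kappa_k\ne0$ for $2\le k\le K$.

### B.2 Equations for the modes

Let $\gamma(y)=\sum_{a\text{ odd}}\gamma_ay^a$ be the activation at $\varepsilon=1$, so that
$$
\gamma_{2i+1}=\frac{(-1)^i}{(2i+1)\,2^i\,i!},\qquad g(y)=\frac{\gamma(\sqrt\varepsilon\,y)}{\sqrt\varepsilon}.
$$
We work on the ball $|\theta|^2\le4K$. There, $|x-\hat x|^2$ is smooth in $\theta$ and in $\varepsilon\in[0,1]$, with every derivative bounded by a polynomial in $x$. Its $i$th Taylor coefficient in $\varepsilon$ is a homogeneous polynomial of degree $2i+2$ in $x$.

Let $L_0$ be the loss of the linear network. Then $(L-L_0)/\varepsilon$ is smooth and vanishes to order four at $\theta=0$. Its gradient is $O(|\theta|^3)$ and its Hessian is $O(|\theta|^2)$. Hence, for any inputs,
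$$
\dot\theta_j=A_j\theta_j+O(\varepsilon|\theta|^3),\qquad A_j=\begin{pmatrix}-Q&\rho_jI\\ \rho_jI&-\rho_jT\end{pmatrix}. \tag{B.2}
$$
The symmetric matrix $\rho_jI-A_j$ has the quadratic form
$$
\rho_j|v-w|^2+v\cdot Qv+\rho_j\,w\cdot Tw\ \ge0. \tag{B.3}
$$
Writing $[y^n]$ for the coefficient of $y^n$, define
$$
F\big((v,w),T\big)=[y^n]\Big(\gamma(yw),\ \gamma'(yw)\circ\big(yv-T\gamma(yw)\big)\Big)\in\mathbb R^{2K}.
$$
This polynomial is homogeneous of degree $n$ in $(v,w)$ and affine in $T$.

**Lemma 1.** *For the inputs (B.1),*
$$
\dot\theta_j=A_j\theta_j+\varepsilon^p\kappa_jF(\theta_{j-1},T)+O\big(\varepsilon|\theta|^2|\theta_j|+\varepsilon^{p+1}|\theta_{j-1}|^n\big).
$$
*The terms containing $\theta_{j-1}$ are absent unless $2\le j\le K$.*

*Proof.* By the Hessian bound, $\nabla_{\theta_j}(L-L_0)$ differs from its value at $\theta_j=0$ by $O(\varepsilon|\theta|^2|\theta_j|)$. To compute that value, write $L=L^{\rm G}+\sum_kL^{(k)}$, separating the Gaussian part from the links.

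The map $(\theta_j,x_j)\mapsto(-\theta_j,-x_j)$ preserves $|x-\hat x|^2$. So $L_0$ and $L^{\rm G}$ are even in $\theta_j$, as is $L^{(k)}$ unless $j\in\{k-1,k\}$. Moreover, $L^{(k)}$ vanishes to order $n$ at $\theta_{k-1}=0$, for every $\varepsilon$. Indeed, the derivatives of $|x-\hat x|^2$ in $\theta_{k-1}$ of lower order, taken there, are polynomials in $x_{k-1}$ of degree less than $n$. Hence only $L^{(j)}$ contributes to the gradient at $\theta_j=0$.

Its contribution to $\dot\theta_j$ is the integral against link $j$ of
$$
x_j\Big(g(\lambda),\ g'(\lambda)\circ\Big(\sum_{i\ne j}v_ix_i-(T-v_jv_j^\top)g(\lambda)\Big)\Big),\qquad\lambda=\sum_{i\ne j}w_ix_i.
$$
Expand this integral in $\varepsilon$. The coefficients of order below $p$ vanish, because they have degree at most $n$ in $x$. At order $p$, only $x_{j-1}^nx_j$ survives, giving $\kappa_jF(\theta_{j-1},T-v_jv_j^\top)$. The next derivative in $\varepsilon$ still vanishes to order $n$ in $\theta_{j-1}$, so the remainder is $O(\varepsilon^{p+1}|\theta_{j-1}|^n)$. Finally, restoring $v_jv_j^\top$ costs $O(\varepsilon|\theta|^2|\theta_j|)$. ∎

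### B.3 The seeds do not vanish

The function $s_k(t)=(1+e^{-2\rho_kt})^{-1/2}$ solves $\dot s=\rho_ks(1-s^2)$. It is the profile of a single transition in a linear network (Saxe et al., 2014).

We define orthonormal vectors $e_1,\dots,e_q$ recursively. Start from $m_0=(v_1^0+w_1^0)/2$ and $e_1=m_0/|m_0|$. Given $e_1,\dots,e_k$, let $\Pi_k$ be the projector on their span, with $\Pi_0=0$. Let $U_k=\{(z,z):\Pi_kz=0\}\subset\mathbb R^{2K}$. The *seed* $(m_k,m_k)$ is the orthogonal projection on $U_k$ of the Melnikov-type integral
$$
\kappa_{k+1}\int_{-\infty}^\infty e^{-\rho_{k+1}t}\,F\big(s_k(t)(e_k,e_k),\ \Pi_{k-1}+s_k(t)^2e_ke_k^\top\big)\,dt. \tag{B.4}
$$
The integral converges because $n\rho_k>\rho_{k+1}$. If $m_k\ne0$, we set $e_{k+1}=m_k/|m_k|$.

To evaluate the seed, put $I_k=\int e^{-\rho_{k+1}t}s_k^n\,dt>0$. Integration by parts gives
$$
\int e^{-\rho_{k+1}t}s_k^{n+2}\,dt=\omega_kI_k,\qquad\omega_k=1-\frac{\rho_{k+1}}{n\rho_k}.
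$$
Hence $m_k=\frac12\kappa_{k+1}I_k\,(I-\Pi_k)N_k$, where
$$
N_k=(n+1)\gamma_ne_k^n-\sum_{a=3,5,\dots,n}a\,\gamma_a\gamma_{n+1-a}\;e_k^{a-1}\circ\big[(\Pi_{k-1}+\omega_ke_ke_k^\top)\,e_k^{n+1-a}\big]. \tag{B.5}
$$
We omitted the term $a=1$, which lies in the range of $\Pi_k$.

**Lemma 2.** *For almost every $\theta^0$, all of $m_0,\dots,m_{q-1}$ are non-zero.*

*Proof.* For Theorem 3, $N_1=\gamma_3(1+\rho_2/\rho_1)e_1^3$. This is parallel to $e_1$ only if the non-zero entries of $e_1$ all have the same modulus, which defines a null set.

For Theorem 2, every $\omega_k$ lies in $[3/4,1]$; set $\omega_K=1$. The signs of the $e_k$ play no role, since $N_k$ is odd in $e_k$ and depends on earlier vectors only through $\Pi_{k-1}$. Up to sign, $e_k=y_k/|y_k|$, where $y_1=m_0$ and $y_{k+1}=|y_k|^n(I-\Pi_k)N_k$. These are rational functions of $m_0$. It therefore suffices to find one $m_0$ for which none of them vanishes.

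We prove a stronger claim by induction on $K$. *For any $\omega_1,\dots,\omega_K\in[3/4,1]$, there is an $e_1\in\mathbb R^K$ for which $e_1,\dots,e_K$ are defined and $N_1,\dots,N_K$ are linearly independent.*

For $K=1$ and $e_1=1$, we have $N_1=\nu(\omega_1)$, where
$$
\frac{\nu(\omega)}{\gamma_n}=n+1-\omega n\sum_{i=1}^p\binom pi\frac1{2(p-i)+1}.
$$
As $p\ge2$, the terms $i=p$ and $i=p-1$ make the sum at least $1+p/3\ge5/3$. For $\omega\ge3/4$ and $n\ge5$, the right side is thus at most $n+1-5n/4<0$. So $\nu(\omega)\ne0$.

To pass from $K$ to $K+1$, append a small coordinate $\xi$ to $e_1$ and normalise. The vectors $e_k$ and $N_k$ with $k\le K$ are smooth near $\xi=0$, where they equal the old vectors padded with a zero. The last coordinate of $e_k$ is $O(\xi)$. Every term of (B.5) has an entrywise factor $e_k^2$, so the last coordinate of $N_k$ is $O(\xi^2)$. Expanding along the last row,
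$$
\det(e_1,N_1,\dots,N_K)=\pm\xi\det(N_1^{\rm old},\dots,N_K^{\rm old})+O(\xi^2),
$$
which is non-zero for small $\xi\ne0$. The range of $\Pi_K$ is spanned by $e_1,N_1,\dots,N_{K-1}$, so $(I-\Pi_K)N_K\ne0$ and $e_{K+1}$ is defined.

As $\xi\to0$, orthogonality forces $e_{K+1}$ to approach the last basis vector, up to sign. By (B.5), $N_{K+1}$ approaches $\pm\nu(\omega_{K+1})$ times that vector. So $N_1,\dots,N_{K+1}$ are independent for small $\xi\ne0$. ∎

Fix such a $\theta^0$, and define
$$
t_1=\frac1{\rho_1}\log\frac1{\delta|m_0|},\qquad t_{k+1}=t_k+\frac1{\rho_{k+1}}\log\frac1{\varepsilon^p|m_k|}. \tag{B.6}
$$
These times have the form (3).

### B.4 No mode arrives early

Let $\sigma_k(t)=\min(1,e^{\rho_k(t-t_k)})$ for $k\le q$. Then $\sigma_k/\sqrt2\le s_k(t-t_k)\le\sigma_k$. Set $\sigma_{q+1}=0$ and $t_{q+1}=\infty$.

For Theorem 2, put $c_0=1$. For Theorem 3, put $c_0=(1-\rho_3/\rho_2)/(1+\rho_3)$, reading $\rho_3=0$ if $M=2$. Let $t_*$ be the smaller of $t_q+c_0\ell$ and the first time at which $|\theta|^2=4K$. All estimates below are for $t\le t_*$.

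Since $\rho_j<\rho_1$ for $j\ge2$, and $t_q-t_1=O(\ell)$, we can choose $B$ so that $\delta\le\varepsilon^B$ implies
$$
\rho_1t_1\ge2\ell,\qquad \delta\,e^{\rho_j(t_q+\ell)}\le\varepsilon\quad(j\ge2). \tag{B.7}
$$

**Lemma 3.** *We have $|\theta|\le C\sigma_1$. Moreover, $|\theta_k|\le C\sigma_k$ for $k\le q$, and $|\theta_j|\le C\varepsilon^{c_0}$ for $j>q$. For $2\le k\le q$,*
$$
\dot\theta_k=A_k\theta_k+\varepsilon^p\kappa_kF(\theta_{k-1},T)+R_k,\qquad\int_0^{t_*}e^{-\rho_k(t-t_k)}|R_k|\,dt\le C\varepsilon\ell. \tag{B.8}
$$

*Proof.* The first bound is (A.2). Note also that $\int_0^{t_*}\sigma_1^2\le C\ell$.

*Theorem 2.* By Lemma 1, (B.3) and Grönwall's inequality,
$$
|\theta_j(t)|\le C\delta e^{\rho_jt}+C\varepsilon^p\int_0^te^{\rho_j(t-t')}|\theta_{j-1}(t')|^n\,dt',
$$
where the integral is absent for $j>K$. By (B.6),
$$
\varepsilon^p\int_{-\infty}^\infty e^{-\rho_k(t-t_k)}\sigma_{k-1}^n\,dt\le C.
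$$
Together with (B.7), this gives the bounds on the modes by induction. Lemma 1 then gives $|R_k|\le C(\varepsilon\sigma_1^2\sigma_k+\varepsilon^{p+1}\sigma_{k-1}^n)$, and (B.8) follows.

*Theorem 3.* Equations (B.2), (B.3) and (B.7) give $|\theta_j|\le C\varepsilon e^{\rho_j(t-t_1)}$ for $j\ge2$. The bounds on the modes follow from (B.6) and the choice of $c_0$.

When all modes but the first vanish, (2) shows that the term of order $\varepsilon$ in $\dot\theta_2$ is exactly $\varepsilon\kappa_2F(\theta_1,T)$. Restoring the other modes and bounding the higher orders in $\varepsilon$,
$$
|R_2|\le C\varepsilon\sigma_1^2\sum_{j\ge2}|\theta_j|+C\varepsilon^2\sigma_1^3.
$$
The weight in (B.8) is a constant times $\varepsilon^{-1}e^{-\rho_2(t-t_1)}$. So the integrand is $O(\varepsilon)$ after $t_1$, and $O(\varepsilon\sigma_1)$ before $t_1$. ∎

For $t\le t_{j-1}$ we have $\sigma_j\le C\varepsilon$. Consequently,
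$$
\sum_{j>k}|\theta_j|^2\le C\big(\varepsilon^{c_0}+\sigma_{k+1}^2\big)\qquad\text{for }t\le t_{k+1}. \tag{B.9}
$$

### B.5 Every mode arrives on time

Let $\Theta_k=(\theta_1,\dots,\theta_k)$, and define
$$
\bar\Theta_k(t)=\big((e_1,e_1),\dots,(e_{k-1},e_{k-1}),\ s_k(t-t_k)(e_k,e_k)\big).
$$
By (B.2), this is an exact trajectory of the linear autoencoder on the first $k$ components.

We shall choose exponents $\alpha_k\in(0,c_0/2]$. Let $\tau_k<t_k$ be the time at which $\sigma_k=\varepsilon^{\alpha_k}$, and put $f_k=\varepsilon^{\alpha_k}+\sigma_{k+1}^2$. We prove by induction that, for times up to $t_*$,
$$
|\Theta_k-\bar\Theta_k|\le C\varepsilon^{2\alpha_k}\quad\text{at }t=\tau_k, \tag{B.10}
$$
$$
|\Theta_k-\bar\Theta_k|\le C\sigma_kf_k\quad\text{for }\tau_k\le t\le t_{k+1}-\sqrt\ell. \tag{B.11}
$$
On the latter interval,
$$
\int_{\tau_k}^tf_k\le C\big(\varepsilon^{\alpha_k}\ell+\sigma_{k+1}(t)^2\big)=o(1)\quad\text{as }\varepsilon\to0. \tag{B.12}
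$$

**Leaving the origin: (B.10) for $k=1$.** Take $\alpha_1=c_0/2$, and let $y=e^{-\rho_1(t-t_1)}\theta_1$. Then $y(0)=\theta_1^0/|m_0|$, whose projection on $U_0$ is $(e_1,e_1)$. By (B.2), up to a forcing $O(\sigma_1^2)$, this projection is constant and the orthogonal part decays at rate $2\rho_1$. Since $\rho_1\tau_1\ge\ell$, we obtain $y(\tau_1)=(e_1,e_1)+O(\varepsilon^{2\alpha_1})$. Together with $s_1(t-t_1)=\sigma_1+O(\sigma_1^3)$, this gives (B.10).

**Crossing a transition: (B.10) implies (B.11).** By (B.2) and (B.9), $\Theta_k$ follows the linear gradient flow on $k$ components, up to a forcing $O(\varepsilon^{c_0}+\sigma_{k+1}^2)$.

Restrict $V$, $W$ and $\Sigma$ to these components. The second derivative of the linear loss in a direction $(V',W')$ is
$$
|(V'W+VW')\Sigma^{1/2}|^2-2\langle(I-VW)\Sigma,V'W'\rangle\ \ge\ -\|(I-VW)\Sigma\|_{\rm op}\big(|V'|^2+|W'|^2\big).
$$
Write $s=s_k(t-t_k)$ and $\Delta=|\Theta_k-\bar\Theta_k|$. At $\bar\Theta_k$, the operator norm equals $\rho_k(1-s^2)=\dot s/s$. On the segment from $\bar\Theta_k$ to $\Theta_k$, it is at most $\dot s/s+C\Delta$. So $z=\Delta/s$ satisfies, almost everywhere,
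$$
\dot z\le Cz^2+C\,\frac{\varepsilon^{c_0}+\sigma_{k+1}^2}s,\qquad z(\tau_k)\le C\varepsilon^{\alpha_k}.
$$
Before $t_k$ we have $\sigma_{k+1}\le C\varepsilon$, and after $t_k$ we have $s\ge1/\sqrt2$. The integral of the last term from $\tau_k$ to $t$ is therefore at most
$$
C\big(\varepsilon^{c_0-\alpha_k}+\varepsilon^{c_0}\ell+\sigma_{k+1}(t)^2\big)\le Cf_k(t).
$$
Grönwall's inequality gives $z\le Cf_k$ as long as $\int_{\tau_k}^tz\le1$. By (B.12), this condition never fails, which proves (B.11).

**Seeding the next mode: (B.11) implies (B.10) for $k+1$.** Put $\rho=\rho_{k+1}$ and $y=e^{-\rho(t-t_{k+1})}\theta_{k+1}$. Then $|y|\le C$ by Lemma 3, and $|y(0)|\le C\varepsilon$ by (B.7). By (B.6) and (B.8),
$$
\dot y=(A_{k+1}-\rho I)y+\frac{\kappa_{k+1}}{|m_k|}e^{-\rho(t-t_k)}F(\theta_k,T), \tag{B.13}
$$
up to a term whose norm has integral $O(\varepsilon\ell)$. By (B.3), the homogeneous equation does not increase norms. Since $|F|\le C\sigma_k^n$ and $n\rho_k-\rho\ge\rho_k$, we find $|y(\tau_k)|\le C\varepsilon^{\alpha_k}$.

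Now take $\tau$ between $(t_k+t_{k+1})/2$ and $t_{k+1}-\sqrt\ell$. On $[\tau_k,\tau]$, replace $Q$, $T$ and $\theta_k$ in (B.13) by their values at $\bar\Theta_k$. By (B.9) and (B.11), this changes $A_{k+1}$ by $O(f_k)$ and $F$ by $O(\sigma_k^nf_k)$. As $e^{-\rho(t-t_k)}\sigma_k^n\le1$, the right side changes by $O(f_k)$. Let $\bar y$ solve the modified equation with $\bar y(\tau_k)=0$. Then (B.12) gives
$$
|y(\tau)-\bar y(\tau)|\le C\big(\varepsilon^{\alpha_k}\ell+\sigma_{k+1}(\tau)^2\big).
$$

By (B.3), the symmetric matrix in the modified equation has kernel exactly $U_k$. For $t\ge t_k$, its other eigenvalues are at most $-\chi$, for some constant $\chi\in(0,\rho)$. The equation thus splits into two parts.

- The part of $\bar y(\tau)$ in $U_k$ is the projection of (B.4), truncated to $[\tau_k-t_k,\tau-t_k]$ and divided by $|m_k|$. It equals $(e_{k+1},e_{k+1})+O(\varepsilon^{\alpha_k}+e^{-\rho(\tau-t_k)})$.
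- The orthogonal part is bounded at time $t_k$, and its forcing decays at rate $\rho$ afterwards. At time $\tau$ it is $O(e^{-\chi(\tau-t_k)})$.

Now $\tau-t_k\ge p\ell/(2\rho)-C$. So there is a $c_1\in(0,\alpha_k/2]$, independent of $\tau$, such that
$$
y(\tau)=(e_{k+1},e_{k+1})+O\big(\varepsilon^{c_1}+\sigma_{k+1}(\tau)^2\big),\qquad1-s_k(\tau-t_k)\le C\varepsilon^{c_1}.
$$
Choose $\alpha_{k+1}=c_1/2$. This is less than $p/2$, so $\tau=\tau_{k+1}$ is admissible. At that time, $\theta_{k+1}$ is within $O(\varepsilon^{3\alpha_{k+1}})$ of its value in $\bar\Theta_{k+1}$. By (B.11), the first $k$ modes are within $O(\varepsilon^{2\alpha_{k+1}})$ of theirs. This is (B.10) for $k+1$, and the induction is complete.

**The learning curve.** Split $[0,t_*]$ at the times $\tau_k$. On each piece, apply (B.11) to the modes whose $\tau_k$ has passed, and Lemma 3 to the others. For some $c>0$, uniformly on $[0,t_*]$,
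$$
\theta_k=s_k(t-t_k)(e_k,e_k)+O(\varepsilon^c)\quad(k\le q),\qquad\theta_j=O(\varepsilon^c)\quad(j>q).
$$
In particular, $|\theta|^2\le2q+o(1)<4K$, so $t_*=t_q+c_0\ell$.

Finally, $\hat x=VWx+O(\varepsilon|x|^3)$, and the $e_k$ are orthonormal. Hence
$$
\mathcal E_k=\rho_k\big(1-s_k(t-t_k)^2\big)^2+O(\varepsilon^c)\quad(k\le q),\qquad\mathcal E_j=\rho_j+O(\varepsilon^c)\quad(j>q).
$$
After decreasing $c$ and $\varepsilon_0$, this is (4). Theorems 2 and 3 follow. ∎
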